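# Cumulant Tests of Hawkes Processes are Optimal under Large Observation Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrated cumulants of a multivariate Hawkes process (MHP) do not change when its timestamps are independently shifted. This holds at every noise scale $\sigma$, so it does not reveal what the noise costs. We ask how long any method must observe the process to tell two models apart as $\sigma\to\infty$. We consider stable MHPs with positive baselines, equal intensities and integrated covariances, and kernels with all moments. The noise density is known and sufficiently smooth. If the polyspectra of the two models have different Taylor series at zero, we find the critical horizon $\sigma^\gamma$ and the exact limit of the optimal error. At that horizon, the log-likelihood ratio reduces to finitely many cumulant statistics. For such pairs, orienting the edge between two nodes takes time of order $\sigma^2$. In one dimension, distinguishing two exponential decay rates takes order $\sigma^5$ under Gaussian noise, but only $\sigma^4$ under exponential delays.

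## 1. Introduction

Hawkes processes are used to infer who influences whom from the timing of infections, spikes or trades. The error in a recorded time can be much longer than the delay between a cause and its effect. The recorded order of two events then says little about which one triggered the other.

Trouleau et al. (2021) modeled such errors as independent random translations. They showed that integrated cumulants are unaffected, so that cumulant matching remains consistent, and they noted that no sample complexity bound was available. Their work raises a question about the data themselves. *How much information survives a large random translation, and do cumulants capture all of it?* The likelihood of the translated process sums over all hidden family trees and event times, and it could conceivably do much better than any moment method.

We answer this question for tests between two models. Under explicit conditions on their cumulant densities, Theorem 1 shows that the log-likelihood ratio is asymptotically a sum of finitely many cumulant statistics. For fixed models with light-tailed kernels and smooth enough noise, Theorem 2 gives the critical observation time and its exact constant. The exponent follows a simple rule: each additional order of cumulant costs one power of $\sigma$, and each order of moment in the time lags costs two.

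## 2. Related Works

Achab et al. (2017) observed that the integrated covariance leaves a rotation undetermined. Their NPHC estimator uses third-order cumulants, computed by Jovanović et al. (2015), to remove it. Trouleau et al. (2021) extended its consistency to random translations. Kresin et al. (2026) use the bispectrum to detect the temporal orientation of clusters. These works do not give the optimal testing error under translation noise. Other observation models include constant shifts (Trouleau et al., 2019), added Poisson events (Bonnet et al., 2024) and interval uncertainty (Cheng et al., 2024).

For exact timestamps, Duverger & Rousseau (2026) establish a likelihood expansion and efficiency results, and Linkerhägner et al. (2026) study minimal observation times. The likelihood is explicit in that setting.

The closest results in spirit concern latent-variable models with weak signals, where the first differing moment governs sample complexity (Bandeira et al., 2020; Balanov et al., 2026b) and moment methods are efficient to leading order (Balanov et al., 2026a). Those analyses expand the law of each independent sample around a pure-noise law. Here there is one dependent path, and fluctuations on the scale $\sigma$ do not approach those of a Poisson process.

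Our proof borrows two classical ideas. An observed score is the conditional mean of a latent score (see Le Cam & Yang, 1988), and perturbations of a Poisson law can be bounded by a Charlier–Parseval identity (Zacharovas & Hwang, 2010). A bound of the second kind loses constant factors. We obtain exact results by applying it only to the error of an explicit approximation to the score.

## 3. Preliminaries

We write $\hat f(\omega)=\int e^{-\mathrm i\omega t}f(t)\,dt$ and denote the standard normal distribution function by $\Phi$. The hyperplane $H_k=\{\omega\in\mathbb R^k:\sum_l\omega_l=0\}$ carries the measure $\bar d\omega=d\omega_1\cdots d\omega_{k-1}/(2\pi)^{k-1}$. The notation $\pi\vdash V$ means that $\pi$ is a partition of the set $V$, and $[k]=\{1,\dots,k\}$.

### 3.1. Multivariate Hawkes Process

An MHP with parameter $\theta=(\boldsymbol\mu,\boldsymbol G(\cdot))$ has intensities $\mu_i+\sum_j\int_{-\infty}^{t} G_{ij}(t-u)\,dN_j(u)$ for $i\in[d]$, with nonnegative causal kernels. Throughout, the process is stationary, all $\mu_i>0$, and $\bar{\boldsymbol G}=\int\boldsymbol G(t)\,dt$ has spectral radius below one. Put

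$$\boldsymbol R=(\boldsymbol I-\bar{\boldsymbol G})^{-1},\qquad \boldsymbol\Lambda=\operatorname{diag}(\boldsymbol R\boldsymbol\mu),\qquad \boldsymbol C=\boldsymbol R\boldsymbol\Lambda\boldsymbol R^T .$$

The matrix $\boldsymbol\Lambda$ holds the mean intensities, and $\boldsymbol C$ is the integrated covariance.

### 3.2. Poisson Clusters and Cumulants

The process is a union of independent clusters (Hawkes & Oakes, 1974). Immigrants of type $j$ arrive at rate $\mu_j$, and each event of type $j$ has children of type $i$ at rate $G_{ij}$. Let $\mathbb E_j$ denote expectation for a cluster with an immigrant of type $j$. The polyspectrum of order $k$ is the tensor

$$\hat K_{i_1\dots i_k}(\omega)=\sum_j\mu_j\,\mathbb E_j\sum_{x_1,\dots,x_k}e^{-\mathrm i\sum_l\omega_lt(x_l)},\qquad\omega\in H_k,\tag{1}$$

where $x_l$ ranges over the events of type $i_l$ in the cluster and $t(x_l)$ is its time. Summing over distinct events gives the factorial polyspectrum $\hat K^{\ne}$. The integrated cumulants are $\bar K=\hat K(0)$. At order three (Achab et al., 2017),

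$$\bar K_{ijk}=\sum_m\big(R_{im}R_{jm}C_{km}+R_{im}C_{jm}R_{km}+C_{im}R_{jm}R_{km}-2\Lambda_mR_{im}R_{jm}R_{km}\big).\tag{2}$$

## 4. Methodology

We first define the testing problem. We then expand its likelihood ratio and deduce the observation time.

### 4.1. Large Random Translations

Each event of type $i$ is shifted by an independent copy of $\sigma X_i$, where $X_i$ has a fixed bounded density $f_i$. We observe the translated process $\tilde N$ on $\mathcal X=[0,T]\times[d]$. Its law is $P$ under $\theta$ and $P'$ under $\theta'$. Let $\operatorname{err}(\sigma,T)$ be the smallest average of the two error probabilities over all tests. All limits are taken as $\sigma\to\infty$.

The factorial cumulant density $\kappa_k$ of $\tilde N$ is the density of ordered $k$-tuples of distinct translated events from a common cluster. Its transform on $H_k$ is

$$\hat\kappa_{k,i_1\dots i_k}(\omega)=\hat K^{\ne}_{i_1\dots i_k}(\omega)\prod_l\hat f_{i_l}(\sigma\omega_l).\tag{3}$$

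Formula (3) shifts each event once. It differs from the density formula in Theorem 1 of Trouleau et al. (2021), which convolves every parent–child link with the noise. Both give the same integrated cumulants.

### 4.2. Likelihood of a Randomly Translated MHP

Unmarked norms and inner products are those of $L^2(\mathcal X^k)$. For symmetric $h$, define the *cumulant statistic*

$$A_k(h)=\sum_{V\subseteq[k]}\ \sum_{\pi\vdash[k]\setminus V}(-1)^{|\pi|}\int h(x)\,\tilde N^{(|V|)}(dx_V)\prod_{B\in\pi}\kappa_{|B|}(x_B)\,dx_B,$$

where $\tilde N^{(n)}$ counts ordered $n$-tuples of distinct observed events. This Appell polynomial is the influence function of $\langle h,\kappa_k\rangle$. For example, $A_1(h)=\int h\,d\tilde N-\langle h,\kappa_1\rangle$.

The covariance operator $Sg=\kappa_1g+\int_{\mathcal X}\kappa_2(\cdot,y)g(y)\,dy$ is bounded and invertible (Appendix A). With $\Delta_k=\kappa_k'-\kappa_k$ and a fixed integer $p\ge2$, set

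$$h_k=(S^{-1})^{\otimes k}\Delta_k,\qquad Y=\sum_{k=1}^p\frac{A_k(h_k)}{k!},\qquad v=\sum_{k=1}^p\frac{\langle h_k,\Delta_k\rangle}{k!}.$$

Finally, let $\|h\|_\circ$ be the supremum of $|\langle h,u\otimes u'\rangle|$ over $0<b<k$ and unit vectors $u\in L^2(\mathcal X^b)$, $u'\in L^2(\mathcal X^{k-b})$.

**Theorem 1.** *Fix $\theta$, and let $\theta'$ vary with $\sigma$, with $(\boldsymbol\mu',\bar{\boldsymbol G}')$ in a compact set of values allowed in Section 3.1. Suppose that $T\to\infty$, $T=O(\sigma^{p-1})$, $v\to v_0$, and*

$$\|\Delta_k\|=O(1)\quad(1\le k\le p),\qquad\|\Delta_k\|_\circ\to0\quad(2\le k\le p).$$

*Then, under $P$,*

$$\log\frac{dP'}{dP}=Y-\frac v2+o_P(1),\qquad Y\Rightarrow\mathcal N(0,v_0).$$

*Consequently $\operatorname{err}(\sigma,T)\to\Phi(-\sqrt{v_0}/2)$, and the test $\mathbf 1\{Y>v/2\}$ attains this limit.*

The proof is in Appendix A. It needs no smoothness or moments of the kernels or the noise.

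### 4.3. The Critical Observation Time

Now fix both models, and assume that all kernels have finite moments of every order. The difference $D_k=\hat K'-\hat K$ of the noiseless polyspectra of order $k$ is then smooth. Let $n_k\in\{0,1,\dots,\infty\}$ be its order of vanishing at $0\in H_k$, and define

$$\gamma=\min_{k\ge2}\,(k-1+2n_k).$$

If $k$ attains the minimum, let $Q_k$ be the Taylor term of $D_k$ of degree $n_k$. Otherwise let $Q_k=0$. With $\boldsymbol\phi=\operatorname{diag}(\hat f_1,\dots,\hat f_d)$, put

$$\boldsymbol M=\boldsymbol\phi^*\big[\boldsymbol\Lambda+\boldsymbol\phi(\boldsymbol C-\boldsymbol\Lambda)\boldsymbol\phi^*\big]^{-1}\boldsymbol\phi,\qquad J_k(Q)=\frac1{k!}\int_{H_k}Q(\omega)^*\Big[\bigotimes_{l=1}^k\boldsymbol M(\omega_l)\Big]Q(\omega)\,\bar d\omega .$$

We say that the noise has *smoothness $\beta$* if $|\hat f_i(\omega)|=O((1+|\omega|)^{-\beta})$ for all $i$. Gaussian noise has every smoothness. Uniform and exponential noise have smoothness one.

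**Theorem 2.** *Let $\theta,\theta'$ have the same $\boldsymbol\Lambda$ and $\boldsymbol C$, kernels with all moments, and $\gamma<\infty$. Let the noise have smoothness $\beta>\gamma/4$. Then $\gamma\ge2$, the constant $J=\sum_{k=2}^{\gamma+1}J_k(Q_k)$ lies in $(0,\infty)$, and*

$$\frac T{\sigma^\gamma}\to\tau\in[0,\infty]\quad\Longrightarrow\quad\operatorname{err}(\sigma,T)\to\Phi\Big(-\tfrac12\sqrt{\tau J}\Big).\tag{4}$$

*For $0<\tau<\infty$, the conclusions of Theorem 1 hold with $p=\gamma+1$.*

The proof is in Appendix B. If $\theta\ne\theta'$ and the kernels have an exponential moment, then $\gamma<\infty$ automatically. Indeed, $D_2$ is then analytic, and first- and second-order statistics determine an MHP (Bacry & Muzy, 2016).

## 5. Applications

We apply the theorems to the causal structure and to the kernel shape. The proofs are in Appendix C.

### 5.1. Causal Structure

**Corollary 1.** *Let $d=2$, $\bar G_{21}>0=\bar G_{12}$ and $\bar G'_{12}>0=\bar G'_{21}$. Assume equal $\boldsymbol\Lambda$ and $\boldsymbol C$, kernels with all moments, and smoothness $\beta>1/2$. Then (4) holds with $\gamma=2$ and $J=J_3(\bar K'-\bar K)>0$. When $T/\sigma^2\to\infty$, vanishing error is also attained by a test that uses $\sigma$ but not the densities $f_i$.*

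For example, take $\boldsymbol\mu=(2/5,1/5)$ and $\bar{\boldsymbol G}=\begin{pmatrix}3/5&0\\3/10&1/2\end{pmatrix}$, and obtain $\theta'$ by swapping the nodes. Both models have $\boldsymbol\Lambda=\boldsymbol I$ and $\boldsymbol C=\frac14\begin{pmatrix}25&15\\15&25\end{pmatrix}$. Although the edge is strong, no method asymptotically orients it better than a coin toss when $T=o(\sigma^2)$.

The same obstruction limits estimation in every dimension $d\ge2$.

**Corollary 2.** *Let $d\ge2$, and let $\theta$ have all $\bar G_{ij}>0$ and kernels with finite first moments. Assume smoothness $\beta>1/2$, $T/\sigma^2\to\infty$, and $T$ at most polynomial in $\sigma$. There are $\delta>0$ and models $\theta_\sigma\to\theta$ with the same kernel shapes such that every estimator $\hat{\boldsymbol G}$ satisfies*

$$\liminf\ \max_{\vartheta\in\{\theta,\theta_\sigma\}}P_\vartheta\Big(\|\hat{\boldsymbol G}-\bar{\boldsymbol G}_\vartheta\|\ge\delta\,\sigma/\sqrt T\Big)\ge\tfrac13 .$$

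### 5.2. Kernel Shape

Let $d=1$. Consider two distinct kernels with all moments, with the same baseline and the same mass $g\in(0,1)$. All integrated cumulants then coincide. Let $\xi_j=g^{-1}\int t^jG(t)\,dt$, and define $\xi_j'$ likewise.

**Corollary 3.** *If the moments first differ at order $r$, then (4) holds under Gaussian noise with*

$$\gamma=\begin{cases}2r+1,&r\text{ even},\\2r+2,&r\ge3\text{ odd},\\5,&r=1\text{ and }\xi_2+\frac g{1-g}\xi_1^2\ne\xi_2'+\frac g{1-g}\xi_1'^2,\\6,&r=1\text{ otherwise}.\end{cases}$$

Two exponential kernels with different decay rates have $\gamma=5$. The next result shows that rougher noise can cost less, so the smoothness condition in Theorem 2 cannot be dropped.

**Corollary 4.** *For $f(x)=e^{-x}\mathbf 1_{x>0}$, every pair in this subsection satisfies (4) with exponent $4$ in place of $\gamma$, and with*

$$J=\frac1{4\pi}\int\Big(|1-\hat G'(\omega)|^{-2}-|1-\hat G(\omega)|^{-2}\Big)^2\frac{d\omega}{\omega^4}\in(0,\infty).$$

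## 6. Conclusion

Under the conditions of Theorems 1 and 2, finitely many cumulant statistics carry asymptotically all the information that large random translations leave for telling two MHPs apart. This gives exact observation times for edge direction and kernel shape. The dimension is fixed throughout, and the test attaining the exact constant uses the noise law. For estimating the whole excitation matrix, we prove only a lower bound.

## Appendix A. Proof of Theorem 1

We interpolate between the two models by a path $P_s$ and show that its score is close to $Y-sv$. All estimates are uniform in $s$. Put $\varepsilon=\max_i\|f_i\|_\infty/\sigma$.

We use the following facts about the multiple Wiener–Itô integrals $I_n$ of a Poisson process $\Xi$ with finite intensity $\nu$ (Last & Penrose, 2017, Chapters 12 and 18). We have $\|I_n(F)\|_2\le\sqrt{n!}\,\|F\|_{L^2(\nu^n)}$, and for bounded $W$,

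$$\mathcal E(W):=e^{-\int Wd\nu}\prod_{c\in\Xi}(1+W(c))=\sum_{n\ge0}\frac{I_n(W^{\otimes n})}{n!},\qquad\mathbb E[I_n(F)\mathcal E(W)]=\int FW^{\otimes n}d\nu^n.\tag{5}$$

### A.1. Cluster Estimates

The translated clusters that meet $\mathcal X$ form a Poisson process with finite intensity $\nu$, of mass $O(T)$. Write $|c|$ for the size of a cluster, including its events outside $\mathcal X$.

Cluster sizes have uniformly exponential tails. To see this, let $u=\boldsymbol R^T\mathbf 1$, so that $\bar{\boldsymbol G}^Tu=u-\mathbf 1$. For small $a>0$ we have $\exp(a+2a(u_j-1))\le1+2au_j$. Induction over generations then gives $\mathbb E_je^{a|c|}\le1+2au_j$.

Define $U_bg(c)=\sum g(x_1,\dots,x_b)$, summing over ordered tuples of distinct points of $c\cap\mathcal X$. As operators from $L^2(\mathcal X^b)$ to $L^2(\nu)$, these satisfy $\kappa_b=U_b^*1$ and $S=U_1^*U_1$.

Condition on an untranslated cluster, choose $b$ of its events, and integrate the immigrant's time over $\mathbb R$. The translated times of these events have density at most $\varepsilon^{b-1}$: bound $b-1$ noise densities by $\varepsilon$ and integrate the last one. Hence, for a constant $c_0$ and all $g\ge0$,

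$$\int_{|c|=n}U_bg\,d\nu\le c_0e^{-an}n^b\varepsilon^{b-1}\int g.\tag{6}$$

In particular, each $\kappa_b$ is bounded. Since $|U_bg|^2\le|c|^bU_b(g^2)$, we also get

$$\|U_b\|^2\le c_0\sum_ne^{-an}n^{2b}\varepsilon^{b-1}.\tag{7}$$

Clusters of size one and type $j$ arrive at rate $\mu_j\exp(-\sum_i\bar G_{ij})\ge\lambda$, for a fixed $\lambda>0$. So the spectrum of $S$ lies in a fixed interval $[\lambda,\lambda_+]$. All of this also holds for the intensity $\nu'$ of $\theta'$.

Let $\nu_0,\nu_1$ be the restrictions of $\nu,\nu'$ to $\{|c|\le\varepsilon^{-1/2}\}$, and let $\nu_s=(1-s)\nu_0+s\nu_1$. Denote the corresponding objects by $P_s$, $\kappa^s_b$, $S_s$ and $A^s_k$. By (6) with $b=1$, the discarded mass is $O(Te^{-a/(2\sqrt\varepsilon)})=o(1)$. Thus $P_0-P$ and $P_1-P'$ tend to zero in total variation. Also $\|\kappa_b-\kappa_b^0\|=\|U_b^*\mathbf 1_{|c|>\varepsilon^{-1/2}}\|\to0$, and likewise for $\theta'$. Therefore

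$$\delta_b^s:=\kappa_b^s-\kappa_b=s\Delta_b+o(1)\quad\text{in }L^2,\qquad b\le p.\tag{8}$$

The function $\delta_1^s$ is constant in time, so its supremum norm is $O(T^{-1/2})$. It follows that

$$\|S_s-S\|\le\|\delta_1^s\|_\infty+\|\delta_2^s\|_\circ\to0.\tag{9}$$

From now on, $\Xi$, $I_n$ and $U_b$ refer to $\nu_s$. Only sizes with $n^2\varepsilon\le1$ remain in (7), so for each fixed $r$,

$$\sup_{b\ge r}\|U_b\|=O(\varepsilon^{(r-1)/2}),\qquad\sup_{b>p}\|\kappa^s_b\|=O(\sqrt{T\varepsilon^{p}})=O(\sqrt\varepsilon).\tag{10}$$

### A.2. Expansion of the Statistic

For bounded $w$ on $\mathcal X$, let $W(c)=\prod_{x\in c\cap\mathcal X}(1+w(x))-1=\sum_{b\ge1}U_b(w^{\otimes b})(c)/b!$. Then

$$\mathcal E(W)=\prod_{x\in\tilde N}(1+w(x))\,\exp\Big(-\sum_b\frac{\langle\kappa_b^s,w^{\otimes b}\rangle}{b!}\Big).$$

Its term of degree $k$ in $w$ is $A^s_k(w^{\otimes k})/k!$. The generating series of the $A_k$ is the same expression multiplied by $\exp(\sum_b\langle\delta_b^s,w^{\otimes b}\rangle/b!)$. Comparing terms of degree $k$, first with (5) and then between the two series, gives

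$$A_k^s(h)=\sum_{\pi\vdash[k]}I_{|\pi|}\Big(\Big[\bigotimes_{B\in\pi}U_{|B|}\Big]h\Big),\tag{11}$$

$$A_k(h)=\sum_{V\subseteq[k]}\ \sum_{\pi\vdash[k]\setminus V}A^s_{|V|}\Big(\int h\prod_{B\in\pi}\delta^s_{|B|}(x_B)\,dx_B\Big),\tag{12}$$

where $A_0^s$ is the identity on constants. These identities extend from $h=w^{\otimes k}$ to all symmetric $h\in L^2$ by polarization and density, since both sides are continuous from $L^2(\mathcal X^k)$ to $L^1$.

By (10) and (11),

$$\|A_k^s(h)\|_2=O(\|h\|),\qquad\|A_k^s(h)-I_k(U_1^{\otimes k}h)\|_2=O(\sqrt\varepsilon\,\|h\|).$$

Because $S\ge\lambda$, we have $\|h_k\|=O(1)$ and $\|h_k\|_\circ\le\lambda^{-k}\|\Delta_k\|_\circ\to0$.

Now take $h=h_k$ in (12). The term $V=[k]$ is $A_k^s(h_k)$. The term with $V=\emptyset$ and a single block is $s\langle h_k,\Delta_k\rangle+o(1)$, by (8). Every other term has $L^2$ norm $O(\|h_k\|_\circ)$. Summing over $k$,

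$$\|Y-sv-X_s\|_2\to0,\qquad\text{where }X_s=\sum_{k\le p}\frac{I_k(U_1^{\otimes k}h_k)}{k!}.\tag{13}$$

In particular, $Y$ is bounded in $L^2(P_s)$.

### A.3. The Observed Score

**Lemma 1.** *Let $Z$ be a square-integrable function of $\Xi$. Suppose that $\mathbb E[Z\mathcal E(W)]=\sum_\alpha\langle z_\alpha,w^{\otimes n_\alpha}\rangle$, a finite sum, for every measurable $w:\mathcal X\to(-1,0]$. Then*

$$\|\mathbb E[Z\mid\tilde N]\|_2\le\sum_\alpha\sqrt{n_\alpha!\,\lambda^{-n_\alpha}}\,\|z_\alpha\|.$$

*Proof.* Realize $\Xi$ as the sum of a Poisson process $\Pi$ of singletons, with intensity $\lambda\,dx$ on $\mathcal X$, and an independent remainder. Let $Z'=\sum_\alpha\lambda^{-n_\alpha}I^\Pi_{n_\alpha}(z_\alpha)$.

The variable $\mathcal E(W)$ factors over the two processes, and the remainder's factor has mean one. So (5), applied to $\Pi$, gives $\mathbb E[Z'\mathcal E(W)]=\mathbb E[Z\mathcal E(W)]$. Thus $\mathbb E[(Z-Z')\prod_{x\in\tilde N}(1+w(x))]=0$ for all $w$.

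Generating functionals determine finite measures on configurations. Applying this to the laws of $\tilde N$ weighted by $(Z-Z')^+$ and $(Z-Z')^-$ yields $\mathbb E[Z\mid\tilde N]=\mathbb E[Z'\mid\tilde N]$. The norm of the latter is at most $\|Z'\|_2$, which satisfies the stated bound. ∎

For $0<s<1$, the function $q_s=d(\nu_1-\nu_0)/d\nu_s$ is bounded, and the score of $\Xi$ is $I_1(q_s)$. Apply Lemma 1 to $Z=I_1(q_s)-X_s$. By (5),

$$\mathbb E[Z\mathcal E(W)]=\sum_b\frac{\langle\kappa_b^1-\kappa_b^0,w^{\otimes b}\rangle}{b!}-\sum_{k\le p}\frac1{k!}\sum_{b_1,\dots,b_k\ge1}\frac{\big\langle[\bigotimes_lU_{b_l}^*U_1]h_k,\,w^{\otimes\sum_lb_l}\big\rangle}{\prod_lb_l!}.$$

The sums are finite because clusters are truncated. We divide the terms into three groups.

1. For $k\le p$, pair the term $b=k$ with the term $b_1=\dots=b_k=1$. The resulting kernel is $(\kappa_k^1-\kappa_k^0-S_s^{\otimes k}h_k)/k!$. It tends to zero by (8), (9) and $S^{\otimes k}h_k=\Delta_k$.

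2. By (10), the terms with $b>p$ contribute at most $O(\sqrt\varepsilon)\sum_b(\lambda^bb!)^{-1/2}=O(\sqrt\varepsilon)$ to the bound in Lemma 1.

3. Each remaining term has some $b_l\ge2$, so (10) gives $\|[\bigotimes_lU_{b_l}^*U_1]h_k\|=O(\sqrt\varepsilon)$ uniformly in the $b_l$. Since $(\sum_lb_l)!\le p^{\sum_lb_l}\prod_lb_l!$, these terms contribute at most
$$O(\sqrt\varepsilon)\sum_{k\le p}\Big(\sum_b\frac{(p/\lambda)^{b/2}}{\sqrt{b!}}\Big)^k=O(\sqrt\varepsilon).$$

Hence $\|\mathbb E[Z\mid\tilde N]\|_2\to0$. Since $Y$ is a function of $\tilde N$, (13) gives

$$\sup_{0<s<1}\big\|\mathbb E[I_1(q_s)\mid\tilde N]-(Y-sv)\big\|_{L^2(P_s)}\to0.\tag{14}$$

### A.4. Integration Along the Path

Fix $m>0$. For a function $\psi$ of $\tilde N$ with $|\psi|\le1$, let

$$F(s)=\int\psi\,\mathbf 1_{|Y|\le m}\,e^{-sY+s^2v/2}\,dP_s .$$

Relative to the Poisson law with intensity $\nu_0+\nu_1$, the law of $\Xi$ has density

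$$e^{\int d(\nu_0+\nu_1-\nu_s)}\prod_{c\in\Xi}\frac{d\nu_s}{d(\nu_0+\nu_1)}(c).$$

For fixed $\sigma$, its $s$-derivative is bounded by an affine function of the number of clusters. We may therefore differentiate under the integral:

$$F'(s)=\mathbb E\big[\psi\,\mathbf 1_{|Y|\le m}\,e^{-sY+s^2v/2}\,(I_1(q_s)-Y+sv)\big].$$

By (14), this tends to zero uniformly in $s$ and $\psi$. The exponential weight is bounded above and below on $\{|Y|\le m\}$, so for every $s\in[0,1]$,

$$\mathbf 1_{|Y|\le m}\big(P_s-e^{sY-s^2v/2}P_0\big)\to0\quad\text{in total variation}.\tag{15}$$

We also have $P_s(|Y|>m)=O(m^{-2})$. Let $Y_0$ be a subsequential weak limit of $Y$ under $P_0$. Take total masses in (15), and let $m\to\infty$ through continuity points of $|Y_0|$. This gives $\mathbb Ee^{sY_0}=e^{s^2v_0/2}$ for $s\in[0,1]$. A Laplace transform on an interval determines the law, so $Y_0\sim\mathcal N(0,v_0)$.

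Finally, take $s=1$ in (15) and replace $P_0,P_1$ by $P,P'$. With the tightness of $Y$, this gives the expansion of $\log(dP'/dP)$, where $dP'/dP$ is the density of the absolutely continuous part. The same relation shows that $Y\Rightarrow\mathcal N(v_0,v_0)$ under $P'$. Since $\operatorname{err}=\frac12\int\min(1,dP'/dP)\,dP$, the remaining claims follow. ∎

## Appendix B. Proof of Theorem 2

In this appendix $\theta$ is fixed and $T/\sigma\to\infty$. Let $g$ be a symmetric function on $(\mathbb R\times[d])^k$ that is invariant under common time shifts. Write $\|g\|_*$ for its $L^2$ norm with one time coordinate fixed at zero. Then $\|g\|_*^2=\int_{H_k}|\hat g|^2\,\bar d\omega$ and $\|g\|^2\le T\|g\|_*^2$.

Call a sequence $g=g_\sigma$ *localized* if $T\|g\|_*^2=O(1)$ and $T\|g\mathbf 1_{\mathrm{diam}>r}\|_*^2\to0$ for some $r=o(T)$. Here $\mathrm{diam}$ is the diameter of the $k$ time coordinates.

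The operator $S$ is the compression to $\mathcal X$ of a convolution operator $\mathsf S$ on the line, with symbol

$$\mathsf S_\sigma(\omega)=\boldsymbol\Lambda+\boldsymbol\phi(\sigma\omega)\hat K^{\ne}(\omega,-\omega)\boldsymbol\phi(\sigma\omega)^*.$$

The bounds on $S$ hold for every $T$, so the eigenvalues of this symbol also lie in $[\lambda,\lambda_+]$.

**Lemma 2.** *If $k\ge2$ and $g$ is localized, then $\|g\|=O(1)$, $\|g\|_\circ\to0$, and*

$$\langle g,(S^{-1})^{\otimes k}g\rangle=T\int_{H_k}\hat g^*\Big[\bigotimes_l\mathsf S_\sigma(\omega_l)^{-1}\Big]\hat g\,\bar d\omega+o(1).\tag{16}$$

*Proof.* The first claim is immediate. The other two are stable under perturbations that are small in $\sqrt T\|\cdot\|_*$, so we may assume that $g=0$ when $\mathrm{diam}>r$.

Cut $[0,T]$ into intervals of length $r$. Decompose unit vectors $u,u'$ according to the interval that contains their first coordinate. Only equal or adjacent intervals contribute to $\langle g,u\otimes u'\rangle$, and each corresponding piece of $g$ has norm at most $\sqrt r\|g\|_*$. Hence $\|g\|_\circ\le3\sqrt r\|g\|_*\to0$.

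For (16), approximate $1/x$ uniformly by polynomials on $[\lambda,\lambda_+]$. It then suffices to show that, for fixed exponents $j_l$,

$$\Big\langle g,\Big[\bigotimes_lS^{j_l}\Big]g\Big\rangle=T\Big\langle g,\Big[\bigotimes_l\mathsf S^{j_l}\Big]g\Big\rangle_*+o(1).$$

The convolution measure of $\mathsf S$ has bounded mass and is tight on the scale $\sigma$. Restricting it to $[-r',r']$, with $r'=\sqrt{\sigma T}$, changes both sides by $o(1)$.

Now consider tuples whose last coordinate lies in $[0,T]$, farther than $r+r'\sum_lj_l=o(T)$ from both ends. The compressions have no effect at these tuples, so they contribute $(T-o(T))\langle g,[\bigotimes_l\mathsf S^{j_l}]g\rangle_*$. By Cauchy–Schwarz, the other tuples contribute $o(T)\|g\|_*^2=o(1)$. ∎

Let $D_k^{\ne}$ denote the difference of the factorial polyspectra of the two models.

**Lemma 3.** *Let the noise have smoothness $\beta$, let $k\ge2$, and let $0\le m<2\beta-1+1/k$. Suppose that $\sqrt{T\sigma^{1-k}}\,D_k^{\ne}(\omega/\sigma)$ is bounded by a constant times $|\omega|^m$ and converges pointwise to $Q(\omega)$. Then $\Delta_k$ is localized, and $\langle h_k,\Delta_k\rangle/k!\to J_k(Q)<\infty$.*

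*Proof.* Put $u_\sigma(t)=\sqrt{T\sigma^{k-1}}\,\Delta_k(\sigma t)$, so that $\|u_\sigma\|_*^2=T\|\Delta_k\|_*^2$. By (3),

$$\hat u_\sigma(\omega)=\Big[\bigotimes_l\boldsymbol\phi(\omega_l)\Big]\sqrt{T\sigma^{1-k}}\,D_k^{\ne}(\omega/\sigma).$$

On $H_k$, the two largest values of $|\omega_l|$ are comparable. Hence $|\hat u_\sigma|^2$ is bounded by a constant times $\prod_l(1+|\omega_l|)^{m-2\beta}$. Each factor lies in $L^{k/(k-1)}(\mathbb R)$, so the product is integrable on $H_k$ by Young's inequality.

By dominated convergence, $u_\sigma$ converges in $\|\cdot\|_*$. This gives localization with $r=\sqrt{\sigma T}$. Finally, $\mathsf S_\sigma(\omega/\sigma)\to\boldsymbol\Lambda+\boldsymbol\phi(\omega)(\boldsymbol C-\boldsymbol\Lambda)\boldsymbol\phi(\omega)^*$, and (16) yields the limit. ∎

*Proof of Theorem 2.* Equality of $\boldsymbol\Lambda$ and $\boldsymbol C$ gives $D_1=0$ and $n_2\ge1$, so $\gamma\ge2$. For $2\le k\le\gamma+1$, put $m_k=(\gamma+1-k)/2\le n_k$.

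By inclusion–exclusion, $D_k^{\ne}-D_k$ is a linear combination of entries of the $D_j$ with $j<k$, evaluated at sums of frequencies. These vanish to order at least $m_j>m_k$. As $D_k^{\ne}$ is also bounded,

$$|D_k^{\ne}(\omega)|=O(|\omega|^{m_k})\ \text{ on }H_k,\qquad\sigma^{m_k}D_k^{\ne}(\omega/\sigma)\to Q_k(\omega).$$

Moreover, $\beta>\gamma/4$ gives $m_k<2\beta-(k-1)/2\le2\beta-1+1/k$.

For $0<\tau<\infty$, Lemma 3 applies with $Q=\sqrt\tau\,Q_k$. Together with Lemma 2, it verifies the hypotheses of Theorem 1 with $p=\gamma+1$ and $v_0=\tau J$. We have $J>0$ because some $Q_k$ is a nonzero polynomial and $\boldsymbol M$ is positive definite near zero. The cases $\tau=0$ and $\tau=\infty$ follow because $\operatorname{err}$ is nonincreasing in $T$. ∎

## Appendix C. Proofs of the Corollaries

**Corollary 1.** It suffices for (4) to show that the third integrated cumulants differ, since then $n_3=0$ and $\gamma=2$. Write $\boldsymbol R=\begin{pmatrix}a&0\\b&c\end{pmatrix}$ with $b>0$ and $c\ge1$. Put $x=b(3a-2)$ and $y=\sqrt{C_{22}/\Lambda_2}>c$. The second row of $\boldsymbol R'$ is $(0,y)$. Formula (2) gives

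$$\bar K_{221}=C_{12}(x+c^2),\qquad\bar K_{222}=\Lambda_2\big[(y^2-c^2)x+3c^2y^2-2c^3\big],$$

$$\bar K'_{221}=C_{12}(3y^2-2y),\qquad\bar K'_{222}=\Lambda_2y^2(3y^2-2y).$$

Here $C_{12}>0$. If $\bar K_{221}=\bar K'_{221}$, then $x=3y^2-2y-c^2$, and so

$$\bar K_{222}-\bar K'_{222}=\Lambda_2c^2\big[(c-1)^2-(y-1)^2\big]<0.$$

For the last claim, we use a binned version of the estimator of Achab et al. (2017). Take $n=\lfloor T/H\rfloor$ bins of width $H$, with $\sigma\ll H\ll\sqrt T$. Let $Z_{u,i}$ be the type-$i$ count in bin $u$ minus $\Lambda_iH$. Since $H/\sigma\to\infty$, the mean of $(nH)^{-1}\sum_uZ_{u,i}Z_{u,j}Z_{u,k}$ tends to the integrated cumulant of the true model.

The covariance of the summands for bins $u$ and $u'$ is a sum of products of at most three joint cumulants, at least one of which involves both bins. Each cumulant is nonnegative and $O(H)$, and one involving both bins remains $O(H)$ after summing over $u'$. The variance is therefore $O(nH^3/(nH)^2)=O(H^2/T)\to0$. Thresholding an entry at which the models differ gives the test. ∎

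**Corollary 2.** Choose a nonzero skew-symmetric matrix $\boldsymbol\Omega$, and set

$$\boldsymbol R_\eta=\boldsymbol R\boldsymbol\Lambda^{1/2}e^{\eta\boldsymbol\Omega}\boldsymbol\Lambda^{-1/2},\qquad\bar{\boldsymbol G}_\eta=\boldsymbol I-\boldsymbol R_\eta^{-1},\qquad\boldsymbol\mu_\eta=\boldsymbol R_\eta^{-1}\boldsymbol R\boldsymbol\mu .$$

Rescale each kernel to its new mass. For small $\eta>0$, this is an admissible MHP with the same $\boldsymbol\Lambda$ and $\boldsymbol C$, and $\|\bar{\boldsymbol G}_\eta-\bar{\boldsymbol G}\|\sim c_1\eta$ with $c_1>0$.

Its cluster law has density $\prod_{ij}(\bar G_{\eta,ij}/\bar G_{ij})^{N_{ij}}e^{-(\bar G_{\eta,ij}-\bar G_{ij})N_j}$ relative to that of $\theta$. Here $N_j$ counts events of type $j$, and $N_{ij}$ counts their children of type $i$. The first two $\eta$-derivatives of this density are $O(|c|^2e^{O(\eta)|c|})$. By (1) and the exponential tail of $|c|$,

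$$D_k^{\ne}=\eta\dot D_k+O(\eta^2)$$

uniformly on $H_k$, with $\dot D_k$ bounded and continuous. Given the family tree, the mean time between two of its events is $O(|c|)$. Since $D_2^{\ne}(0)=0$, the same density bound gives $|D_2^{\ne}(\omega)|=O(\eta\min(1,|\omega|))$.

Take $\eta=t\sigma/\sqrt T$ with $t>0$ fixed. Lemma 3 applies for $k=2$ with $m=1/2$ and $Q=0$, for $k=3$ with $m=0$ and $Q=t\dot D_3(0)$, and for $k\ge4$ with $m=0$ and $Q=0$. So Theorem 1 holds with $v_0=t^2J_3(\dot D_3(0))$.

Choose $t$ so small that $\Phi(-\sqrt{v_0}/2)\ge1/3$. Any estimator defines a test by selecting the nearer matrix. For large $\sigma$, that test errs only when the estimation error is at least $c_1\eta/3$. The claim follows with $\delta=c_1t/3$. ∎

**Corollary 3.** Condition on the family tree in (1). A Taylor coefficient of degree $j$ then depends on the kernel shape only through $\xi_1,\dots,\xi_j$. A symmetric linear form vanishes on $H_k$, so $n_k\ge\max(r,2)$ for every $k$.

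Put $\hat R=(1-\hat G)^{-1}$. The spectrum (Hawkes, 1971) and the bispectrum (Kresin et al., 2026, Theorem 2.2) are

$$\Lambda\hat R(\omega)\hat R(-\omega)\qquad\text{and}\qquad\Lambda\prod_{l=1}^3\hat R(\omega_l)\Big(\sum_{l=1}^3\hat R(-\omega_l)-2\Big).$$

With $z=-\mathrm i\omega$ and $R=1/(1-g)$, write the Taylor series of $\hat R$ as $R\exp(\sum_ja_jz^j)$. The sequences $a_j$ and $a'_j$ first differ at $j=r$, and

$$a_1=gR\xi_1>0,\qquad2a_2=gR(\xi_2+gR\xi_1^2).$$

The order $n_2$ is the first even $j$ with $a_j\ne a_j'$. This settles the case of even $r$, and the case $r=1$ with $a_2\ne a_2'$.

For odd $r\ge3$, we have $n_2\ge r+1$. The term of degree $r$ in $D_3$ is $2\Lambda R^3(R-1)(a'_r-a_r)\sum_lz_l^r$, which is nonzero at $\omega=(1,1,-2)$. Thus $\gamma=2r+2$.

For $r=1$ with $a_2=a_2'$, we have $n_2\ge4$. The quadratic term of $D_3$ is $\frac12\Lambda R^4(a_1'^2-a_1^2)\sum_lz_l^2\ne0$. Thus $\gamma=6$. ∎

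**Corollary 4.** Let $T/\sigma^4\to\tau\in(0,\infty)$ and $p=5$. As in the previous proof, $|D_k^{\ne}(\omega)|=O(\min(1,|\omega|^2))$. For $k=3,4,5$, Lemma 3 applies with $\beta=1$, $m=9/8$ and $Q=0$.

For $k=2$, formula (3) gives

$$\sigma^2\hat\Delta_2=\frac{D_2}{\sigma^{-2}+\omega^2}\to\frac{D_2}{\omega^2}\quad\text{in }L^2,$$

so $\Delta_2$ is localized. Since $\mathsf S_\sigma(\omega)\to\Lambda$ for $\omega\ne0$, (16) yields

$$v\to\frac\tau{4\pi}\int\frac{D_2^2}{\Lambda^2\omega^4}\,d\omega=\tau J .$$

Distinct kernels with the same intensity have distinct spectra (Bacry & Muzy, 2016), so $J>0$. Theorem 1 and monotonicity in $T$ complete the proof. ∎
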